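# SUBMODULARITY AND THE SIZE OF SEMIDEFINITE FORMULATIONS IN OPTIMIZATION WITH INDICATOR VARIABLES AND UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study convex quadratic optimization with a Stieltjes matrix, $n$ indicator variables $x$, and constraints $0\le y\le x$. The problem is solvable in polynomial time, and lifted polymatroid inequalities describe its convex hull. We prove that two broad classes of exact semidefinite formulations nevertheless require exponential size. If the constraints do not depend on the matrix and the additional variables are piecewise rational functions of $y$, the size is at least $2^{n-1}/n^3-1$. Thus enumerating all supports is optimal in this class, up to a polynomial factor. If the formulation is of sum-of-squares type in $y$, the size is $2^{\Omega(n)}$ even when it is tailored to one well-conditioned matrix whose graph is a tree. Both classes allow arbitrary dependence on $x$. For the corresponding conic quadratic set, we prove NP-hardness and a superpolynomial lower bound for all semidefinite formulations.

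## 1. INTRODUCTION

Let $N=\{1,\dots,n\}$ with $n\ge 2$. A symmetric matrix $Q$ is *Stieltjes* if it is positive definite and $Q_{ij}\le 0$ for $i\neq j$. For such a matrix, consider the sets

$$Z=\{x\in\{0,1\}^N,\ y\in\mathbb R^N: 0\le y\le x\},\qquad X_Q=\{(x,y)\in Z,\ t\in\mathbb R: y'Qy\le t\}$$

and the problem

$$\min_{(x,y)\in Z}\ a_0+a'x+b'y+y'Qy. \tag{1}$$

Projecting out $y$ leaves a submodular set function. Hence (1) is solvable in polynomial time [13], and the lifted polymatroid inequalities of Gómez [10] describe $\operatorname{conv}(X_Q)$. That description has one nonlinear inequality for each permutation of $N$. In pure 0–1 quadratic optimization, submodularity gives more: a single linear program of size $O(n^2)$ is exact for all submodular objectives [17]. This paper asks whether such a compact formulation exists once bounded continuous variables are present.

Exact formulations are known in special cases. Sets with two variables are treated in [1, 2, 10]. For unbounded variables, Wei et al. [22] reduce the convexification to a polytope of inverse submatrices. Liu et al. [16] use exponentially many polymatroid inequalities for that polytope to solve Stieltjes problems whose linear term has one sign, and Choi et al. [8] derive formulations from decision diagrams. On the negative side, Burer et al. [6] and Zhang and Wang [23] show that semidefinite relaxations with linear cuts have gaps on *nonconvex* submodular quadratics over a box. Convex objectives have no such gap without indicators. With indicators they always admit a finite exact formulation, so the issue is its size.

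We prove three results.

- Suppose that one semidefinite formulation is exact for (1) for all Stieltjes matrices, and that its additional variables are piecewise rational in $y$. Then its size is at least $2^{n-1}/n^3-1$, and size $(3n+1)2^n$ suffices (Theorem 2). In particular, the Lasserre hierarchy needs $\Omega(n)$ levels.
- There is a well-conditioned Stieltjes matrix $Q$, whose graph is a tree of maximum degree three, such that every formulation of $\operatorname{conv}(X_Q)$ of sum-of-squares type has size $2^{\Omega(n)}$ (Theorem 3).
- If $y'Qy$ is replaced by $\sqrt{\sigma^2+y'Qy}$, optimization becomes NP-hard, and for some Stieltjes matrices every semidefinite formulation of the convex hull has superpolynomial size (Theorem 4).

The first two results share one proof. We construct valid inequalities for which the multiplier of the bound $y_n\le 1$ must detect whether a given set is contained in the support of $x$. A small formulation cannot produce such multipliers for all sets.

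We fall short of an unrestricted lower bound for $\operatorname{conv}(X_Q)$. Section 4.4 states what remains open.

**Notation.** As in [10], $x_S$ is the indicator vector of $S$, $S_x$ is the support of $x$, and $\operatorname{conv}$ is the closed convex hull. We write $\|q\|_Q^2=q'Qq$, $e_i$ for the unit vectors, and $\eta^\alpha=\prod_i\eta_i^{\alpha_i}$. The graph of $Q$ has an edge $ij$ whenever $i\ne j$ and $Q_{ij}\ne0$. A function as in (1) is an *objective with matrix $Q$*.

## 2. VALID INEQUALITIES

We first record that $X_Q$ satisfies the hypotheses of [10, Corollary 1]. The argument is due to Topkis [21]; see also [13].

**Proposition 1.** *For every $\alpha\in\mathbb R^N$, the function $g_\alpha(S)=\min\{\alpha'y+y'Qy: 0\le y\le x_S\}$ is finite and submodular.*

*Proof.* Take minimizers for $S$ and $T$. Their componentwise maximum and minimum are feasible for $S\cup T$ and $S\cap T$. Since $Q_{ij}\le0$ for $i\ne j$, this exchange does not increase the sum of the two objective values. $\square$

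Evaluating $g_\alpha$ is a convex quadratic program, so (1) is solvable in polynomial time by [12].

We now construct the inequalities that are hard to certify. Define the coordinates $\eta=\eta(y)$ by $\eta_v=y_v$ for $v<n$ and $\eta_n=1-y_n$. In these coordinates, $Z$ is contained in

$$W=\{x\in\{0,1\}^N,\ \eta\in\mathbb R^N_+:\ \eta_v(1-x_v)=0\ \ \forall v<n\}.$$

We use an extra index $0$ for constant terms, with $\eta_0=x_0=1$ and $e_0=0$.

For $C\subseteq N$ and $i\notin C$, let $h(C,i)$ be the vector $h$ with $h=0$ on $C$, $h_i=1$, and $Qh=0$ outside $C\cup\{i\}$. On $N\setminus C$ it is a positive multiple of a column of the inverse of a principal submatrix of $Q$. A Stieltjes matrix with a connected graph has a positive inverse. So if $N\setminus C$ induces a connected graph, then

$$h>0\ \text{ on } N\setminus C,\qquad Qh\le 0\ \text{ on } C. \tag{2}$$

A *schedule* for $Q$ consists of sets $C_1\subset\dots\subset C_{k+1}=N\setminus\{n\}$, with $k\ge1$, and *triggers* $\tau_j\in C_{j+1}\setminus C_j$ for $j=1,\dots,k$. We require that each $N\setminus C_j$ induces a connected graph. The *exceptional sets* of the schedule are

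$$E_j=(C_{j+1}\setminus C_j)\cup\{v\in C_j\setminus C_1: v\text{ has a neighbor outside }C_j\}.$$

A binary vector $x$ is *admissible* if $x_v=1$ for all $v\notin C_1\cup\{\tau_1,\dots,\tau_k\}$.

Given $\lambda_1,\dots,\lambda_k>0$, let

$$h^0=h(C_1,n),\qquad \theta=\|h^0\|_Q^2=(Qh^0)_n>0,\qquad d^j=\lambda_jh(C_j,\tau_j),\qquad L=\sum_{j=1}^k d^j.$$

If $i<j$, then $d^j$ vanishes on $C_i\cup\{\tau_i\}$, which contains the support of $Qd^i$. Therefore

$$(d^i)'Qd^j=0\qquad (i\ne j). \tag{3}$$

The same orthogonality underlies the Cholesky-based separation algorithm in [16].

Put $z_j=1-x_{\tau_j}$. Define $q$ by $q_v=L_v-\eta_v$ for $v<n$ and $q_n=1+\eta_n$, and let

$$\psi(x,\eta)=\|q\|_Q^2-\sum_{j=1}^k\|d^j\|_Q^2\,z_j+\theta\Big(\sum_{j=1}^k z_j-1\Big). \tag{4}$$

Since $q$ is a constant vector minus $y$, the function $\psi(x,\eta(y))$ is an objective with matrix $Q$.

**Proposition 2.** *The inequality $\psi(x,\eta)\ge0$ is valid for $W$.*

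*Proof.* Suppose first that $z=0$. Both $L$ and $h^0$ vanish on $C_1$, so (2) gives

$$\psi=\|q-h^0\|_Q^2+2(Qh^0)'(q-h^0)=\|q-h^0\|_Q^2+2\theta\eta_n+2\sum_{v\in C_1}|(Qh^0)_v|\,\eta_v\ \ge 0. \tag{5}$$

Now suppose that $z\ne0$. If $z_j=1$, then $\eta_{\tau_j}=0$, and (2) and (3) give

$$(Qd^j)'q=(Qd^j)'L-\sum_{v\in C_j}(Qd^j)_v\eta_v\ \ge\ \|d^j\|_Q^2 .$$

Using (3) again,

$$0\le\Big\|q-\sum_jz_jd^j\Big\|_Q^2\le\|q\|_Q^2-\sum_j\|d^j\|_Q^2z_j .$$

The last term of (4) is also nonnegative. $\square$

Define $\bar\eta$ by $\bar\eta_v=L_v-h^0_v$ for $1\le v<n$, $\bar\eta_n=0$ and $\bar\eta_0=1$. The next result exhibits two regimes. If no trigger is switched off, the inequality is tight at a point where the constraint $\eta_n\ge0$ has a positive multiplier. Otherwise its slack is small relative to $\eta_n$ at suitable points with $\eta_n>0$.

**Proposition 3.** *For every schedule and every $\varepsilon>0$, the numbers $\lambda_j$ can be chosen so that the following hold for every admissible $x$.*

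*(a) If $z=0$, then $(x,\bar\eta)\in W$ and $\psi(x,\bar\eta+\delta e_n)=2\theta\delta+Q_{nn}\delta^2$ for all $\delta\ge 0$.*

*(b) Suppose that $z\ne0$, and let $j$ be the largest index with $z_j=1$. For every $v\in\{0,\dots,n-1\}\setminus E_j$ with $x_v=1$, there is $\eta$ with*

$$(x,\eta)\in W,\qquad \eta_n>0,\qquad \eta_v\ge\bar\eta_v/2,\qquad \psi(x,\eta)\le\varepsilon\theta\eta_n .$$

*Proof.* We choose $\lambda_1,\lambda_2,\dots$ in this order. By (2), we can take $\lambda_j$ so large that

$$d^j\ge 2h^0+\sum_{i<j}d^i\quad\text{on }N\setminus C_j. \tag{6}$$

Then $\bar\eta\ge0$, and $\bar\eta$ vanishes on $C_1$. At $\eta=\bar\eta+\delta e_n$ we have $q=h^0+\delta e_n$, so (a) follows from (5).

For (b), let $\eta^j$ be the point at which $q=\sum_{i\le j}d^i$. Explicitly,

$$\eta^j_u=\sum_{i>j}d^i_u\quad(1\le u<n),\qquad \eta^j_n=\sum_{i\le j}d^i_n-1>0.$$

This vector vanishes on $C_{j+1}$, which contains every index $u$ with $x_u=0$. Thus $(x,\eta^j)\in W$. By (3) and $z_j=1$,

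$$\psi(x,\eta^j)\le\sum_{i<j}\|d^i\|_Q^2+k\theta. \tag{7}$$

There are three cases for $v$.

- If $v=0$ or $v\in C_1$, take $\eta=\eta^j$.
- If $v\in N\setminus C_{j+1}$, take $\eta=\eta^j$. Here $j<k$, and (6) for $j+1$ gives $\eta^j_v\ge L_v/2\ge\bar\eta_v/2$.
- Otherwise $v$ and all its neighbors lie in $C_j$, so $(Qd^j)_v=0$. Take $\eta=\eta^j+\bar\eta_ve_v$. This changes $\psi$ by $Q_{vv}\bar\eta_v^2-2\bar\eta_v\sum_{i<j}(Qd^i)_v$, where $\bar\eta_v=\sum_{i<j}d^i_v-h^0_v$.

In every case, (7) shows that $\psi(x,\eta)$ has an upper bound that does not depend on $\lambda_j,\dots,\lambda_k$. On the other hand, $\eta_n\ge d^j_n-1$ tends to infinity with $\lambda_j$. There are finitely many pairs $(x,v)$, so a large enough $\lambda_j$ serves for all of them. $\square$

## 3. SEMIDEFINITE FORMULATIONS

A *semidefinite formulation of size $r$* consists of a set

$$K=\{w\in\mathcal L: M(w)\succeq0\}$$

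and a *lifting* $w:Z\to K$. Here $\mathcal L$ is an affine space of any finite dimension, and $M$ is an affine map into the symmetric matrices of order $r$. Linear inequalities are diagonal blocks of $M$, equations are not counted, and all coefficients may be real. We write $M(x,y)$ for $M(w(x,y))$.

The formulation is *exact* for a function $f$ on $Z$ if some affine function $F$ satisfies $F(w(x,y))=f(x,y)$ on $Z$ and $\inf_KF=\min_Zf$. This is the usual notion [15]. It is preserved under multiplying $f$ by a positive number. If $K$ projects onto $\operatorname{conv}(X_Q)$, then any choice of preimages of the points $(x,y,y'Qy)$ is a lifting, and the formulation is exact for all objectives with matrix $Q$.

We consider two classes of liftings.

- A lifting is *piecewise rational* if, for each $x$, the box $\{y:0\le y\le x\}$ is a finite union of semialgebraic sets on each of which the entries of $M(x,y)$ are rational functions of $y$ with nonvanishing denominators.
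- A lifting is of *sum-of-squares type* if, for each $x$, the matrix $M(x,y)$ is a finite sum $\sum_k\rho_k(y)\ell_k(y)\ell_k(y)'$. Each $\ell_k$ is a vector of polynomials, and each $\rho_k$ is a possibly empty product of factors $y_i$ and $1-y_i$.

Neither class restricts the degrees, the number of pieces or terms, or the dependence on $x$.

The second class contains the perspective reformulation, the Shor relaxation, and the hierarchies of Sherali–Adams [20] and Lasserre [14]. It is closed under adding linear inequalities valid for $Z$ and under disjunctive programming on $x$ [4]. The first class contains the second. It also permits variables such as $(y_i-y_j)_+$, $\min\{y_i,y_j\}$ and $y_i^2/(y_i+y_j)$, as well as disjunctions on $y$.

Let $\hat M(x,y)$ be the block-diagonal matrix with blocks $M(x,y)$ and $1$. We use the standard factorization argument [11].

**Lemma 1.** *If the formulation is exact for $f$ and $f\ge0$ on $Z$, then $f=\langle\Lambda,\hat M\rangle$ on $Z$ for some $\Lambda\succeq0$.*

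*Proof.* Replace $\mathcal L$ by the affine hull of $K$. Let $U$ be the range of $M$ at a relative interior point of $K$. The range of $M(w)$ lies in $U$ for all $w\in K$, and hence for all $w\in\mathcal L$. The matrix inequality restricted to $U$ therefore defines $K$ and is strictly feasible. Since $F\ge0$ on $K$, conic duality gives $F=\langle\Lambda_0,M\rangle+\lambda$ on $\mathcal L$, with $\Lambda_0\succeq0$ and $\lambda\ge0$. $\square$

Next we examine the lifting near the vertex $\eta=0$. Rescaling arguments of this kind were used by Scheiderer [19] and Bodirsky et al. [5] to show that certain sets have no semidefinite formulation. Here we also keep track of the size.

For a vector $\gamma$ of positive integers and $0<s<1$, let $D_s=\operatorname{diag}(s^{-\gamma_1},\dots,s^{-\gamma_n})$, and put $\gamma_0=0$. Fix $x$ with $x_n=1$. Call $\eta$ *positive* if it is positive on $S_x$ and zero on $N\setminus S_x$. For positive $\eta$ and small $s$, the vector $\xi=D_s^{-1}\eta$ equals $\eta(y)$ for a point $(x,y)\in Z$.

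The lifting is *$\gamma$-regular* if, for every such $x$, there are finitely many polynomial vectors $\ell_k$ and exponents $\alpha_k\in\mathbb Z^{S_x}$ such that, for every positive $\eta$ and all small enough $s$,

$$\hat M(x,y)=\sum_kc_k(s,\eta)\,\xi^{\alpha_k}\,\ell_k(\xi)\ell_k(\xi)',\qquad\text{where }\lim_{s\to0}c_k(s,\eta)=1. \tag{8}$$

**Lemma 2.** *A lifting of sum-of-squares type is $\gamma$-regular for $\gamma=(1,\dots,1)$. A piecewise rational lifting is $\gamma$-regular for some $\gamma$.*

*Proof.* Each factor $y_i$ or $1-y_i$ is identically zero, equals $\xi_i$, or tends to $1$. This proves the first claim.

For the second, write all pieces and entries in the coordinates $(\xi_i)_{i\in S_x}$. For each $x$ and each piece, diagonalize $\hat M$ by congruence over the field of rational functions. This gives $\hat M=\sum_{k=1}^{r+1}\rho_k\ell_k\ell_k'$ with rational $\rho_k$. After clearing denominators, the $\ell_k$ are the columns of a polynomial matrix with nonzero determinant.

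Collect these determinants, the numerators and denominators of the nonzero $\rho_k$, and the nonzero polynomials that define the pieces. Choose $\gamma$ so that distinct monomials $\xi^\beta$ in this finite collection have distinct weights $\gamma'\beta$. At $\xi=D_s^{-1}\eta$, each collected polynomial equals its term of least weight times $1+o(1)$. For small $s$ it is therefore nonzero, with a sign that does not depend on $\eta$.

It follows that $\xi$ eventually lies in a piece that depends only on $x$. On that piece $\hat M\succeq0$ and the $\ell_k(\xi)$ are independent, so $\rho_k(\xi)\ge0$. Each nonzero $\rho_k$ is thus a positive constant times $\xi^{\alpha_k}(1+o(1))$. Absorbing the constants into the $\ell_k$ gives (8). $\square$

For a $\gamma$-regular lifting, write $\ell_k(\xi)=\sum_\beta\ell_{k\beta}\xi^\beta$. Let $V_x=\{0\}\cup (S_x\setminus\{n\})$, and for $v\in V_x$ define

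$$P_{x,v}=\sum_{(k,\beta):\ \alpha_k+2\beta=e_n+e_v}\ell_{k\beta}\ell_{k\beta}'\ \succeq0 .$$

These matrices have order $r+1$ and do not depend on the objective. They generate the multipliers of $\eta_n\ge 0$.

**Proposition 4.** *Let the lifting be $\gamma$-regular, and let $\psi$ be as in (4). Suppose that the formulation is exact for $\psi(x,D_s\eta(y))$ for all $0<s<1$. Then there are sequences $s_i\to0$ and $\Lambda_i\succeq0$ with the following property. For every $x$ with $x_n=1$, the limits*

$$\nu_{x,v}=\lim_{i\to\infty}s_i^{\gamma_n+\gamma_v}\langle\Lambda_i,P_{x,v}\rangle\ \ge 0,\qquad v\in V_x, \tag{9}$$

*exist, and whenever $(x,\eta)\in W$,*

$$\psi(x,\eta)=\|U_x(\eta)\|^2+\eta_n\sum_{v\in V_x}\nu_{x,v}\,\eta_v+R_x(\eta). \tag{10}$$

*Here $U_x$ is an affine map, and $R_x$ is a polynomial with nonnegative coefficients that does not involve $\eta_n$.*

*Proof.* The set $W$ is invariant under positive scaling of the coordinates of $\eta$. So $\psi(x,D_s\eta(y))\ge0$ on $Z$ by Proposition 2, and Lemma 1 provides a matrix $\Lambda_s$. By (8), for positive $\eta$ and small $s$,

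$$\psi(x,\eta)=\sum_kc_k(s,\eta)\,\eta^{\alpha_k}\|u_{k,s}(\eta)\|^2,\qquad u_{k,s}(\eta)=\sum_\beta s^{\gamma'(\alpha_k+2\beta)/2}\,\Lambda_s^{1/2}\ell_{k\beta}\,\eta^\beta .$$

The left side does not depend on $s$, and all terms on the right are nonnegative. Hence $u_{k,s}(\eta)$ stays bounded as $s\to0$, for each positive $\eta$. These polynomials have bounded degree, so interpolation on a finite grid shows that their coefficients stay bounded.

Choose $s_i\to 0$ along which the coefficients converge for all $x$ and $k$, and put $\Lambda_i=\Lambda_{s_i}$. The limits $u_k=\sum_\beta u_{k\beta}\eta^\beta$ satisfy

$$\psi(x,\eta)=\sum_k\eta^{\alpha_k}\|u_k(\eta)\|^2\qquad\text{for all positive }\eta. \tag{11}$$

We now apply the Newton polytope argument [18]. The coefficients of a polynomial of bounded degree are at most a constant times its maximum norm on $[1,2]^{S_x}$. Apply this to $\zeta\mapsto u_k((\zeta_v\eta_v)_v)$ and use (11). We obtain a constant $c$ such that

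$$\|u_{k\beta}\|^2\,\eta^{\alpha_k+2\beta}\le c\,(1+\|\eta\|^2)\qquad\text{for all positive }\eta .$$

Let one coordinate tend to zero, and then let all coordinates tend to infinity together. This shows that if $u_{k\beta}\ne0$, the integer vector $\alpha_k+2\beta$ is nonnegative and its entries sum to at most $2$.

If all entries of $\alpha_k$ are even, then $\eta^{\alpha_k/2}u_k(\eta)$ is affine. These maps form $U_x$. Otherwise the parity of $\alpha_k$ determines $\alpha_k+2\beta$. The $k$th term of (11) is then zero or a single monomial, either $\|u_{k\beta}\|^2\eta_v$ or $\|u_{k\beta}\|^2\eta_v\eta_w$ with $v\ne w$.

The monomials without $\eta_n$ form $R_x$. The remaining ones have total coefficients (9), by the definition of $P_{x,v}$. Finally, (10) extends to nonnegative $\eta$ by continuity. $\square$

We can now prove the general lower bound. Its last step is a perturbed form of the known bound on the positive semidefinite rank of a triangular matrix [9].

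**Theorem 1.** *Let $T\subseteq N\setminus\{n\}$ with $|T|=m\ge1$. For each nonempty $A\subseteq T$, let $Q_A$ be a Stieltjes matrix with a schedule such that*

- *the set of triggers is $A$, and $T\setminus A\subseteq C_1$;*
- *every index belongs to at most two exceptional sets.*

*Suppose that a formulation of size $r$ has a $\gamma$-regular lifting and is exact for all objectives with matrix $D_sQ_AD_s$, for all such $A$ and all $0<s<1$. Then $r+1\ge2^m/n^3$.*

*Proof.* Fix a small $\varepsilon\in(0,1)$, depending only on $n$ and $r$, as specified at the end. For each $A$, take $\psi^A$, $\theta^A$ and $\bar\eta^A$ from Proposition 3. The function $\psi^A(x,D_s\eta(y))$ is an objective with matrix $D_sQ_AD_s$, so Proposition 4 gives numbers $\nu^A_{x,v}$.

For $B\subseteq T$, let $x^B$ be the binary vector that vanishes exactly on $T\setminus B$. It is admissible for every schedule. For the schedule of $A$, it has $z=0$ if and only if $A\subseteq B$. For $v\in V_{x^B}$, define

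$$G_v(A,B)=\nu^A_{x^B,v}\,\bar\eta^A_v/(2\theta^A)\ \ge0 .$$

*Step 1: the multipliers detect inclusion.* Suppose that $A\subseteq B$. By Proposition 3(a), $\psi^A$ vanishes at $(x^B,\bar\eta^A)$, so the affine map in (10) vanishes there. Differentiating (10) in the direction $e_n$ gives

$$\sum_{v\in V_{x^B}}G_v(A,B)=1. \tag{12}$$

Suppose that $A\not\subseteq B$, and let $\tau_j$ be the last trigger of $A$ outside $B$. If $v\notin E_j$, evaluate (10) at the point given by Proposition 3(b). All terms are nonnegative, so $\nu^A_{x^B,v}\bar\eta^A_v/2\le\varepsilon\theta^A$. That is,

$$G_v(A,B)\le\varepsilon. \tag{13}$$

*Step 2: selecting one multiplier.* By (12), each $A$ has an index $v(A)\in V_{x^A}$ with $G_{v(A)}(A,A)\ge1/n$. Let

$$J(A)=\{\tau_j: v(A)\in E_j\}\subseteq A .$$

This set has at most two elements. The pair $(v(A),J(A))$ therefore takes at most $n\big(1+m+\binom m2\big)\le n^3/2$ values. There are $2^m-1\ge2^{m-1}$ sets $A$, so some family $\mathcal F$ of at least $2^m/n^3$ of them shares one pair $(v,J)$.

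Let $A,B\in\mathcal F$. Then $v\in V_{x^B}$ and $J\subseteq B$. If $A\not\subseteq B$, the last trigger of $A$ outside $B$ is not in $J$, so (13) applies. Thus $G_v(A,A)\ge 1/n$, all entries $G_v(A,B)$ are at most $1$, and those with $A\not\subseteq B$ are at most $\varepsilon$.

Put $P_B=P_{x^B,v}$. For each $A$, take a late enough term of the sequence in (9) and absorb the scalar factors, which do not depend on $B$. This gives matrices $\Lambda_A\succeq0$ with

$$\langle\Lambda_A,P_A\rangle\ge\frac1{2n},\qquad \langle\Lambda_A,P_B\rangle\le2,\qquad \langle\Lambda_A,P_B\rangle\le2\varepsilon\ \text{ if }A\not\subseteq B.$$

*Step 3: a rank bound.* Write each $P_B$ as a sum of $r+1$ matrices $pp'$. One of these vectors, say $p_B$, satisfies $p_B'\Lambda_Bp_B\ge1/(2n(r+1))$. Define the matrix

$$H_{AB}=p_A'\Lambda_Ap_B,\qquad A,B\in\mathcal F.$$

Its rank is at most $r+1$. By the Cauchy–Schwarz inequality, $|H_{AB}|\le2$ for all $A,B$, and $|H_{AB}|\le2\sqrt\varepsilon$ if $A\not\subseteq B$.

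Every permutation $\pi$ of $\mathcal F$ other than the identity has $A\not\subseteq\pi(A)$ for some $A$. Hence

$$\det H\ge(2n(r+1))^{-|\mathcal F|}-|\mathcal F|!\;2^{|\mathcal F|}\sqrt\varepsilon .$$

Since $|\mathcal F|\le2^n$, we can choose $\varepsilon$ in advance so that the right side is positive. Then $|\mathcal F|=\operatorname{rank}H\le r+1$. $\square$

## 4. SPECIAL CASES

Sections 4.1 and 4.2 apply Theorem 1 to paths and to a fixed tree. Section 4.3 treats the conic quadratic set by a separate reduction.

### 4.1. Formulations that do not depend on the matrix

**Theorem 2.** *If a semidefinite formulation with a piecewise rational lifting is exact for (1) for all Stieltjes matrices, then its size is at least*

$$\frac{2^{n-1}}{n^3}-1 .$$

*The same bound holds if exactness is required only for Stieltjes matrices that are tridiagonal up to a permutation. Conversely, there is a formulation of sum-of-squares type, of size at most $(3n+1)2^n$, that is exact for all Stieltjes matrices.*

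*Proof.* Let $T=N\setminus\{n\}$. For $A=\{a_1<\dots<a_k\}\subseteq T$, let $Q_A$ be the identity plus the Laplacian of the path $a_1,\dots,a_k,n$. Take

$$C_1=T\setminus A,\qquad \tau_j=a_j,\qquad C_{j+1}=C_j\cup\{a_j\}.$$

Each $N\setminus C_j$ induces a path. The exceptional sets are $E_1=\{a_1\}$ and $E_j=\{a_{j-1},a_j\}$ for $j\ge2$. Every matrix $D_sQ_AD_s$ is Stieltjes and tridiagonal up to a permutation. The lower bound follows from Lemma 2 and Theorem 1.

For the upper bound, use the disjunctive formulation

$$\begin{pmatrix}\mu^S&(y^S)'\\ y^S&Y^S\end{pmatrix}\succeq0,\qquad 0\le y^S\le\mu^Sx_S\quad(S\subseteq N),\qquad\sum_S\mu^S=1 .$$

Lift $(x,y)$ to $(1,y,yy')$ in block $S_x$ and to zero in the other blocks. Represent the objective $f$ of (1) by

$$F=\sum_S\big(\mu^S(a_0+a'x_S)+b'y^S+\langle Q,Y^S\rangle\big).$$

Since $Q\succeq0$, the term for $S$ is at least $\mu^Sf(x_S,y^S/\mu^S)$ if $\mu^S>0$, and it is nonnegative if $\mu^S=0$. Thus the formulation is exact. $\square$

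**Corollary 1.** *The Lasserre hierarchy needs $\Omega(n)$ levels to be exact for (1) for all Stieltjes matrices. This remains true if localizing matrices are added for all products of the linear constraints that the level allows.*

*Proof.* There are $2n$ variables and $3n$ linear constraints. Level $d$ has a polynomial lifting and size at most $\binom{3n+2d}{2d}\binom{2n+d}{d}$. This is $2^{o(n)}$ if $d=o(n)$. $\square$

### 4.2. A fixed matrix on a tree

Let $n=2m+1$. The *comb* is the tree formed by the path $1,2,\dots,m,n$ and the edges $\{i,m+i\}$ for $i=1,\dots,m$.

**Theorem 3.** *Let $Q$ be any Stieltjes matrix whose graph is the comb. If a semidefinite formulation with a lifting of sum-of-squares type is exact for all objectives with matrix $Q$, then its size is at least $2^m/n^3-1$.*

For example, $Q$ may be the identity plus the Laplacian of the comb, whose eigenvalues lie in $[1,7]$. The formulation may depend on $Q$ in any way.

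*Proof.* Let $T=\{m+1,\dots,2m\}$ and $Q_A=Q$ for all $A$. For $A=\{m+a_1<\dots<m+a_k\}$, take $\tau_j=m+a_j$ and

$$C_1=T\setminus A,\qquad C_{j+1}=C_j\cup\{\tau_j\}\cup\{1,\dots,a_j\}\quad(j<k),\qquad C_{k+1}=N\setminus\{n\}.$$

Put $a_0=0$. For $j\le k$, the set $N\setminus C_j$ consists of the path $a_{j-1}+1,\dots,m,n$ and the leaves $\tau_j,\dots,\tau_k$ attached to it. So it induces a connected graph.

For $j\ge2$, the only element of $C_j\setminus C_1$ with a neighbor outside $C_j$ is $a_{j-1}$. The sets $C_{j+1}\setminus C_j$ are disjoint, so every index lies in at most two exceptional sets.

By Lemma 2, the lifting is $\gamma$-regular for $\gamma=(1,\dots,1)$. Then $D_sQD_s=s^{-2}Q$, and exactness is preserved under positive scaling. Theorem 1 applies. $\square$

**Remark.** The inequalities of Proposition 2 are valid on all of $W$. Hence the lower bounds in Theorems 2 and 3 also hold if $y_n$ is the only variable with an upper bound, and the others satisfy only $y_v\ge0$ and $y_v(1-x_v)=0$.

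### 4.3. Conic quadratic function with upper bounds

Fix a rational $\sigma\ge0$, and let

$$X^{cq}_Q=\{(x,y)\in Z,\ t\in\mathbb R:\sqrt{\sigma^2+y'Qy}\le t\}.$$

The diagonal case is studied in [3]. In [10, Section 3.2], submodularity yields the convex hull for $y'Qy=(y_1-y_2)^2$ without upper bounds. We show that the bounded set is hard for general Stieltjes matrices. The reduction is in the spirit of Carstensen's exponential examples for parametric minimum cuts [7].

**Theorem 4.** *Given a graph $G$ on $m$ vertices, one can compute in polynomial time a Stieltjes matrix $Q$ of order $n=2m+1$ such that a face of $\operatorname{conv}(X^{cq}_Q)$ projects onto the stable set polytope of $G$. Linear optimization over $X^{cq}_Q$, with Stieltjes $Q$ and data encoded in binary, is NP-hard. For some Stieltjes matrices $Q$, every semidefinite formulation of $\operatorname{conv}(X_Q^{cq})$ has size $2^{\Omega(n^{1/13})}$.*

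*Proof.* Write $x=(u,v,x_n)$ with $u,v\in\{0,1\}^m$. Let $\omega_k=8^k$ and $\delta_k=u_k+v_k-1$. For an integer $\kappa>\sum_k\omega_k$, define

$$\ell(x)=\kappa+\sum_k\omega_k(u_k-v_k),\qquad \Delta(x)=3\sum_k\omega_k^2\delta_k^2-2\Big(\sum_k\omega_k\delta_k\Big)^2+\sum_{jk\in E(G)}u_ju_k .$$

Then $0<\ell(x)<2\kappa$. If $\delta\ne0$ and $k$ is its largest nonzero index, then $|\sum_j\omega_j\delta_j|\le\frac87\omega_k$, so $\Delta\ge\frac{19}{49}\omega_k^2\ge1$. Thus $\Delta=0$ exactly when $v=\mathbf 1-u$ and $u$ is a stable set. Otherwise $\Delta\ge1$.

The products of distinct variables in $\ell^2+\Delta$ have the following coefficients:

- at most $1-2\omega_j\omega_k$ for $u_ju_k$ and for $v_jv_k$;
- $-6\omega_j\omega_k$ for $u_jv_k$ with $j\ne k$;
- $0$ for $u_kv_k$.

All are nonpositive. So on binary vectors,

$$\ell^2+\Delta=c_0+\sum_{i<n}c_ix_i+\sum_{i<j<n}c_{ij}(x_i-x_j)^2,\qquad c_{ij}\ge0 .$$

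Here $c_0-\kappa^2$ does not depend on $\kappa$, and each $c_i$ is affine in $\kappa$. Write $c_i=c_i^+-c_i^-$ for the positive and negative parts. We can choose $\kappa$ with $O(m)$ bits so that $\rho=c_0-\sigma^2-\sum_{i<n}(c_i^-+1)$ is positive. Define $Q$ by

$$y'Qy=\sum_{i<j<n}c_{ij}(y_i-y_j)^2+\sum_{i<n}\big[(c_i^++1)y_i^2+(c_i^-+1)(y_n-y_i)^2\big]+\rho y_n^2 .$$

This matrix is Stieltjes, and $\sigma^2+x'Qx=\ell(x)^2+\Delta(x)$ for binary $x$ with $x_n=1$.

The set $X_Q^{cq}$ is a compact set plus a ray, so its convex hull is closed. On the face $\{y=x,\ x_n=1\}$, the inequality $t\ge\ell(x)$ is valid. It defines the face $\operatorname{conv}\{(x,x,\ell(x)): x_n=1,\ \Delta(x)=0\}$, whose projection on $u$ is the stable set polytope.

Taking a face and projecting do not increase the size of a formulation. Lee, Raghavendra and Steurer [15] proved that, for some graphs on $m$ vertices, every semidefinite formulation of the stable set polytope has size $2^{\Omega(m^{1/13})}$. This gives the size bound.

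For NP-hardness, take an integer $\Gamma>\max_i\sqrt{Q_{ii}}$ and minimize

$$t-\ell(x)+\Gamma\Big(1-x_n+\sum_{i\in N}(x_i-y_i)\Big)-\frac1{10\kappa m}\sum_ku_k .$$

The function $\sqrt{\sigma^2+y'Qy}$ is Lipschitz in the $\ell_1$ norm with constant $\max_i\sqrt{Q_{ii}}$. So every optimal solution has $y=x$ and $x_n=1$. If $\Delta(x)\ge1$, then $t-\ell(x)\ge1/(5\kappa)$, and the objective is positive. If $\Delta(x)=0$, the best objective value is $-\sum_ku_k/(10\kappa m)$. Hence an optimal solution gives a maximum stable set. $\square$

### 4.4. Scope of the bounds

Theorems 2 and 3 concern exact formulations. Their proofs use objectives whose coefficients differ by arbitrarily large factors, so they do not exclude compact approximations. They also do not cover continuous variables that are unrestricted in sign.

Two kinds of exact formulations of $\operatorname{conv}(X_Q)$ are not ruled out. The first are those tailored to $Q$ whose lifting is not of sum-of-squares type. The second are those whose lifting involves radicals such as $\sqrt{1-y_n}$, for which the parity argument in Proposition 4 fails. We do not know whether either kind can have polynomial size.
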